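# A short proof of dimension-independent ReLU expression rates for $(\boldsymbol b,\varepsilon)$-holomorphic maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Opschoor, Schwab and Zech proved that a $(\boldsymbol b,\varepsilon)$-holomorphic function on $[-1,1]^{\mathbb N}$, with $\boldsymbol b\in\ell^p$ and $0<p<1$, can be approximated uniformly to accuracy $O(n^{1-1/p})$ by ReLU networks of size $O(n\log n\log\log n)$ and depth $O(\log n\log\log n)$. We give a short, self-contained proof. Its main step bounds the Chebyshev coefficients of each fixed total degree by a product of geometric series. The bound leaves enough room to emulate every term of the expansion separately, and one weighted sum then controls error, size and depth. The resulting networks have size $O(n)$ and depth $O(\log\log n)$. The same argument gives the companion theorem for maps with values in Sobolev spaces.

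**Keywords:** ReLU networks, generalized polynomial chaos, Chebyshev expansions, uncertainty quantification

**MSC 2020:** 41A25, 41A10, 41A63, 68T07

## 1 Introduction

When the uncertain input of a partial differential equation is expanded in a basis, solutions, quantities of interest and Bayesian posterior densities become functions of countably many parameters. In many models these functions extend holomorphically to products of ellipses, whose sizes are governed by a sequence $\boldsymbol b\in\ell^p$ with $0<p<1$.

The main theorem of Opschoor, Schwab and Zech [14, Theorem 4.9] states that deep ReLU neural networks (DNNs) approximate every such real-valued function at the rate $1/p-1$ in the network size, up to logarithmic factors. Their results on Bayesian posteriors with infinitely many parameters rest on it. This paper gives a simpler proof, which also removes the logarithmic factors from the size.

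### 1.1 Earlier results on polynomial and DNN approximation

The established arguments have two parts. The first is the sparsity of generalized polynomial chaos (gpc) expansions, which goes back to [7, 8, 5]; see also [6] and [3, Theorem 3.28]. In the usual proof, the coordinates are divided into a finite block and a small tail. Cauchy estimates are applied in the tail with radii proportional to $\nu_j/(|\boldsymbol\nu|b_j)$, and Stirling's inequality converts the result into multinomial coefficients. These are summed by a separate theorem [7, Theorem 7.2]. In [14] this is carried out for a mixed Legendre–Taylor basis. Summability with exponentially growing weights is established in [2, Theorem SM1.2].

The second part is the emulation of polynomials. It starts from Yarotsky's multiplication network [16], which was extended to arbitrary width in [12, Lemma 5.1]. Schwab and Zech [15] combined trees of multiplication networks with coefficient-dependent accuracies to treat functions holomorphic on polydiscs. The extension to polyellipses in [14] additionally uses networks for Legendre polynomials and estimates on the structure of downward closed index sets.

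Daws and Webster [9] emulate orthogonal polynomials by factoring them over their roots, a device also used in [1]. For Chebyshev emulation see [13], and for operator surrogates see [10].

### 1.2 Contributions

The simplification comes from the choice of radii. A multiindex of total degree $m$ has at most $m$ nonzero entries, so each active coordinate can be given the fraction $1/m$ of the holomorphy budget, whatever the value of $\nu_j$. For fixed $m$, the sum over multiindices is then bounded by a product of geometric series, which is at most $\exp(Cm^p)$. Since $p<1$, this gives
$$\sum_{\boldsymbol\nu}\lambda^{|\boldsymbol\nu|}|c_{\boldsymbol\nu}|^p\le K\qquad\text{for some }\lambda>1 \tag{1}$$
for the Chebyshev coefficients $c_{\boldsymbol\nu}$. No splitting of coordinates, Stirling estimate or multinomial summability theorem is needed.

By (1), the network for a single term may have size exponential in the degree and algebraic in the inverse accuracy, provided the exponents are small. We therefore keep all coefficients above a threshold and emulate each term on its own. The index set needs no structure, and no subnetworks are shared.

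This proves Theorem 3.3, and Corollary 3.4 recovers [14, Theorem 4.9] with its prescribed input variables. Theorem 4.2 does the same for [14, Theorem 5.2]. We use only textbook facts on holomorphic functions and orthogonal polynomials.

Index-dependent radii, sawtooth multiplication, product trees and root factorization are taken from the works above. The thresholding is Stechkin's argument; for a version in which each term carries a cost, see [11, Lemma 3.2]. What we believe to be new is the proof of (1) and its use to bound the network size without logarithmic loss.

### 1.3 Notation

The cube $U=[-1,1]^{\mathbb N}$ carries the product topology, and $\|\cdot\|_\infty$ is the supremum norm over $U$. For a map $u$ on $U$ and $d\in\mathbb N_0$, put $u_d(\boldsymbol y)=u(y_1,\dots,y_d,0,0,\dots)$.

Let $\mathcal F$ be the set of finitely supported $\boldsymbol\nu\in\mathbb N_0^{\mathbb N}$, and let $|\boldsymbol\nu|=\sum_j\nu_j$. We regard $\mathbb N_0^d$ as a subset of $\mathcal F$. The Chebyshev polynomials are $T_k(\cos\vartheta)=\cos k\vartheta$ and $T_{\boldsymbol\nu}(\boldsymbol y)=\prod_jT_{\nu_j}(y_j)$, so $\|T_{\boldsymbol\nu}\|_\infty=1$.

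Constants $C$ may vary from line to line. They never depend on $n$, $d$, $m$, $\boldsymbol\nu$ or $\tau$.

### 1.4 Structure of the paper

Section 2 proves (1). Section 3 constructs the product networks and states the main theorem. Section 4 treats function-valued maps and is not needed for the main theorem. Section 5 concludes. Theorems 3.3 and 4.2 are proved in Appendix A.

## 2 Generalized polynomial chaos expansions

### 2.1 $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphy

Throughout, $p\in(0,1)$, $\varepsilon>0$, and $\boldsymbol b\in\ell^p(\mathbb N)$ is positive and nonincreasing. For $\rho>1$, the Bernstein ellipse is $\mathcal E_\rho=\{(w+w^{-1})/2:1\le|w|<\rho\}$.

**Definition 2.1** ([5], [14, Definition 3.3]). *A sequence $\boldsymbol\rho\in(1,\infty)^{\mathbb N}$ is* admissible *if $\sum_jb_j(\rho_j-1)\le\varepsilon$. Let $\mathcal X$ be a real Banach space. A continuous map $u:U\to\mathcal X$ is* $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic with bound $M$ *if, for every admissible $\boldsymbol\rho$, it has a separately holomorphic extension to $\prod_j\mathcal E_{\rho_j}$, with values of norm at most $M$ in the complexification of $\mathcal X$.*

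We recall Bernstein's estimate. If $f$ is separately holomorphic and bounded by $M$ on $\mathcal E_{\rho_1}\times\dots\times\mathcal E_{\rho_d}$, then
$$f=\sum_{\boldsymbol\nu\in\mathbb N_0^d}c_{\boldsymbol\nu}T_{\boldsymbol\nu}\ \text{ on }[-1,1]^d,\qquad \|c_{\boldsymbol\nu}\|\le M\prod_{j\in\operatorname{supp}\boldsymbol\nu}2\rho_j^{-\nu_j}. \tag{2}$$
Indeed, $f$ is holomorphic by Osgood's lemma. Substitute $y_j=(w_j+w_j^{-1})/2$ and expand in a Laurent series on the annuli $\rho_j^{-1}<|w_j|<\rho_j$. By Cauchy's estimate, the coefficient of $\boldsymbol w^{\boldsymbol k}$ has norm at most $M\prod_j\rho_j^{-|k_j|}$. It is unchanged under sign changes of the $k_j$, and grouping these terms gives (2). The $c_{\boldsymbol\nu}$ depend only on the values of $f$ on $[-1,1]^d$.

Set $\kappa=1+\varepsilon/(2\|\boldsymbol b\|_{\ell^1})$. The constant sequence $\rho_j=\kappa$ uses half of the budget $\varepsilon$.

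**Lemma 2.2.** *If $u$ is $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic with bound $M$, then $\|u-u_d\|_\infty\le 8M\varepsilon^{-1}\sum_{j>d}b_j$ for all $d\in\mathbb N_0$.*

*Proof.* The sequence with $\rho_j=1+\varepsilon/(2b_j)$ and $\rho_i=\kappa$ for $i\ne j$ is admissible. Applying (2) in the variable $y_j$ alone gives
$$\|u_j-u_{j-1}\|_\infty\le4M\sum_{k\ge1}\rho_j^{-k}=8Mb_j/\varepsilon .$$
Sum over $j>d$, noting that $u_j\to u$ pointwise by continuity. □

### 2.2 Summability of Chebyshev coefficients

**Lemma 2.3.** *For $\eta>0$ and $\boldsymbol\nu\in\mathcal F$, let*
$$\omega_{\boldsymbol\nu}=\prod_{j\in\operatorname{supp}\boldsymbol\nu}2\Big(1+\frac{\eta}{|\boldsymbol\nu|b_j}\Big)^{-\nu_j}.$$
*Then $\sum_{|\boldsymbol\nu|=m}\omega_{\boldsymbol\nu}^p\le\exp(Cm^p)$ for all $m\in\mathbb N_0$, with $C=C(\boldsymbol b,p,\eta)$.*

*Proof.* The case $m=0$ is trivial. For $x>0$, let
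$$\varphi(x)=1+2\sum_{k\ge1}(1+1/x)^{-pk}=1+\frac{2}{(1+1/x)^p-1}.$$
This function is continuous, equals $1+O(x^p)$ as $x\to0$, and is $O(x)$ as $x\to\infty$. Hence $\varphi(x)\le\exp(Ax^p)$ for some $A=A(p)$ and all $x>0$.

Write $m$ for $|\boldsymbol\nu|$ in each factor of $\omega_{\boldsymbol\nu}$, and then drop the constraint $|\boldsymbol\nu|=m$ from the sum. The sum factorizes, and
$$\sum_{|\boldsymbol\nu|=m}\omega_{\boldsymbol\nu}^p\le\prod_{j}\varphi(mb_j/\eta)\le\exp\big(A\eta^{-p}\|\boldsymbol b\|_{\ell^p}^p\,m^p\big).\qquad\square$$

**Proposition 2.4.** *Let $u$ be $(\boldsymbol b,\varepsilon,\mathbb R)$-holomorphic with bound $M$. There are $\lambda>1$ and $K<\infty$, depending only on $\boldsymbol b,p,\varepsilon,M$, such that the Chebyshev coefficients of $u_d$ satisfy (1) for every $d\in\mathbb N$.*

*Proof.* Let $\eta=\varepsilon/(2\kappa)$. Given $\boldsymbol\nu$, take
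$$\rho_j=\kappa\Big(1+\frac{\eta}{|\boldsymbol\nu|b_j}\Big)\ \text{ for }j\in\operatorname{supp}\boldsymbol\nu,\qquad \rho_j=\kappa\ \text{ otherwise}. \tag{3}$$
Since $|\operatorname{supp}\boldsymbol\nu|\le|\boldsymbol\nu|$, we have $\sum_jb_j(\rho_j-1)\le\varepsilon/2+\kappa\eta=\varepsilon$. Thus (2) gives $|c_{\boldsymbol\nu}|\le M\kappa^{-|\boldsymbol\nu|}\omega_{\boldsymbol\nu}$. With $\lambda=\kappa^{p/2}$, Lemma 2.3 yields
$$\sum_{\boldsymbol\nu}\lambda^{|\boldsymbol\nu|}|c_{\boldsymbol\nu}|^p\le M^p\sum_{m\ge0}\kappa^{-pm/2}\exp(Cm^p)=:K,$$
which is finite because $p<1$. □

## 3 DNN surrogates of real-valued functions

### 3.1 Network architecture and basic operations

Let $\sigma(x)=\max\{0,x\}$, applied componentwise. As in [14], a *network* of *depth* $L\in\mathbb N_0$ is a composition $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ with affine maps $A_i$. Its *size* is the number of nonzero weights and biases. There are no skip connections, and the weights are arbitrary real numbers.

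Networks of equal depth can be run in parallel, and their scalar outputs can be combined linearly. This preserves the depth, and the sizes at most add.

The identity $x=\sigma(x)-\sigma(-x)$ allows two networks to be composed with one extra layer and at most twice their total size. It also allows a network of size $S$ with scalar output to be *padded* by $k$ layers, with resulting size at most $2S+4k$.

### 3.2 Approximation of polynomials

The next lemma is the construction of [16] with a sawtooth of $B$ pieces, in the spirit of [12]. Its Lipschitz bound is used only for Theorem 4.2.

**Lemma 3.1.** *For integers $B\ge2$ and $L\ge1$, there is a network $\tilde\times:[-1,1]^2\to[-1,1]$ of depth $L+1$, with at most $2B+2$ neurons per layer, such that*
$$\tilde\times(a,a')-aa'=\psi\big(\tfrac12|a+a'|\big)-\psi\big(\tfrac12|a-a'|\big), \tag{4}$$
*where $\psi:[0,1]\to[0,B^{-2L}/4]$ has Lipschitz constant at most $B^{-L}$.*

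*Proof.* Let $f(x)=x-x^2$. Let $g,h$ be the continuous piecewise affine functions on $[0,1]$ with knots $i/B$ and values $g(i/B)=i\bmod2$ and $h(i/B)=f(i/B)$. Then
$$f-h=B^{-2}f\circ g,$$
because both sides equal $(x-\frac iB)(\frac{i+1}B-x)$ on $[\frac iB,\frac{i+1}B]$.

Starting from $x_0=s_0=x\in[0,1]$, define
$$x_{k+1}=g(x_k),\qquad s_{k+1}=s_k-B^{-2k}h(x_k).$$
By induction, $s_k=x^2+B^{-2k}f(x_k)$ and $0\le s_k\le x$. Each step is one hidden layer, with neurons $\sigma(s_k)$ and $\sigma(x_k-i/B)$ for $0\le i<B$.

Thus $s_L(x)=x^2+\psi(x)$, where $\psi=B^{-2L}f\circ g^{\circ L}$. The bounds on $\psi$ follow from $0\le f\le1/4$, $|f'|\le1$ and $|g'|=B$. Put $\tilde\times(a,a')=s_L(\frac12|a+a'|)-s_L(\frac12|a-a'|)$. The absolute values require one more layer of four neurons. □

Call $P$ a *split polynomial of degree $m$* if
$$P(\boldsymbol y)=\alpha\prod_{i=1}^m\frac{y_{j_i}-\xi_i}{2},\qquad|\alpha|\le4^m,\quad\xi_i\in[-1,1],$$
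where the indices $j_i$ may repeat. The roots of $T_k$ lie in $[-1,1]$ and its leading coefficient is at most $2^k$. Hence $T_{\boldsymbol\nu}$ is split of degree $|\boldsymbol\nu|$.

**Lemma 3.2.** *Let $P$ be split of degree $m\ge1$, and let $B\ge2$ and $L\ge1$ be integers. There is a network $\tilde P$ in the same variables such that, with an absolute constant $C$,*
$$\|P-\tilde P\|_\infty\le8^mB^{-2L},\qquad\operatorname{size}(\tilde P)\le CLmB^2,\qquad\operatorname{depth}(\tilde P)=(L+1)\lceil\log_2m\rceil .$$

*Proof.* Append factors $1$ until there are $2^{\lceil\log_2m\rceil}<2m$ factors. Multiply them along a complete binary tree of copies of $\tilde\times$, and scale the output by $\alpha$.

All values in the tree lie in $[-1,1]$, so the errors made at the nodes at most add. The total error is at most $4^m\cdot2m\cdot B^{-2L}/4\le8^mB^{-2L}$.

After merging consecutive affine maps, the network has the stated depth. It has $O(LmB)$ neurons, each with $O(B)$ incoming weights. □

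### 3.3 ReLU DNN approximation of $(\boldsymbol b,\varepsilon,\mathbb R)$-holomorphic maps

**Theorem 3.3.** *Let $u$ be $(\boldsymbol b,\varepsilon,\mathbb R)$-holomorphic with bound $M$. There is $C=C(\boldsymbol b,p,\varepsilon,M)$ such that, for all $n\in\mathbb N$ and $d\in\mathbb N_0$, some network $\tilde u$ with inputs $y_1,\dots,y_d$ satisfies*
$$\operatorname{size}(\tilde u)\le Cn,\qquad\operatorname{depth}(\tilde u)\le C\log\log(n+2),\qquad\|u-\tilde u\|_\infty\le C\Big(n^{1-1/p}+\sum_{j>d}b_j\Big).$$

See Appendix A.1 for the proof.

In [14], the accuracy and the input variables are specified through the sets
$$\Lambda_\tau=\{\boldsymbol\nu\in\mathcal F:\boldsymbol\delta^{-\boldsymbol\nu}\ge\tau\},\qquad S_{\Lambda_\tau}=\bigcup_{\boldsymbol\nu\in\Lambda_\tau}\operatorname{supp}\boldsymbol\nu,\qquad\tau\in(0,1),$$
where $\boldsymbol\delta^{-\boldsymbol\nu}=\prod_j\delta_j^{-\nu_j}$. We allow any nondecreasing sequence $\boldsymbol\delta$ in $(1,\infty)$ with
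$$\sum_jb_j\delta_j<\infty,\qquad\sum_j\delta_j^{-\beta}<\infty,\qquad\beta:=\frac p{1-p}. \tag{5}$$
This includes the sequence of [14, (53)], which is nondecreasing, exceeds $1$, and equals $\min\{b_j^{p-1},j^{2/p}\}$ for large $j$. For these $j$ we have $b_j\delta_j\le b_j^p$ and $\delta_j^{-\beta}\le b_j^p+j^{-2}$.

**Corollary 3.4.** *Let $u$ be as in Theorem 3.3 and $\boldsymbol\delta$ as above. For every $\tau\in(0,1)$ there is a network $\tilde u_\tau$ with inputs $(y_j)_{j\in S_{\Lambda_\tau}}$ such that*
$$\operatorname{size}(\tilde u_\tau)\le C|\Lambda_\tau|,\qquad\operatorname{depth}(\tilde u_\tau)\le C\log\log(|\Lambda_\tau|+2),\qquad\|u-\tilde u_\tau\|_\infty\le C|\Lambda_\tau|^{1-1/p}.$$
*In particular, [14, Theorem 4.9] holds.*

*Proof.* We have $S_{\Lambda_\tau}=\{j:\delta_j\le1/\tau\}=\{1,\dots,d\}$ for some $d\in\mathbb N_0$. Moreover,
$$1\le|\Lambda_\tau|\le\tau^{-\beta}\sum_{\boldsymbol\nu\in\mathcal F}\boldsymbol\delta^{-\beta\boldsymbol\nu}=\tau^{-\beta}\prod_j(1-\delta_j^{-\beta})^{-1}=C\tau^{-\beta}.$$
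Therefore
$$\sum_{j>d}b_j\le\tau\sum_jb_j\delta_j\le C|\Lambda_\tau|^{1-1/p}. \tag{6}$$
Apply Theorem 3.3 with $n=|\Lambda_\tau|$. □

## 4 DNN surrogates of $\mathcal X$-valued functions

Let $\mathrm D$ be a bounded Euclidean domain, let $\mathcal X=W^{1,q}(\mathrm D)$ with $q\in[1,\infty]$, and let $\mathcal X^s\subset\mathcal X$ be a Banach space.

**Assumption 4.1.** *There are $\gamma,C>0$ such that every $v\in\mathcal X^s$ admits networks $\Phi^v_m$, $m\in\mathbb N$, with*
$$\operatorname{size}(\Phi_m^v)\le Cm,\qquad\operatorname{depth}(\Phi_m^v)\le C(1+\log m),\qquad\|v-\Phi_m^v\|_{\mathcal X}\le Cm^{-\gamma}\|v\|_{\mathcal X^s}.$$

This is [14, Assumption 5.1] without its two bounds on the norms of $\Phi_m^v$.

The regularity hypothesis of [14, Theorem 5.2] concerns Legendre–Taylor coefficients, so we use that basis in this section. Fix $J\in\mathbb N$ with $2\sum_{j>J}b_j<\varepsilon$; the choice in [14, (45)] qualifies. Let $Q_k$ be the Legendre polynomial normalized by $Q_k(1)=\max_{[-1,1]}|Q_k|=1$, and put
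$$P_{\boldsymbol\nu}(\boldsymbol y)=\prod_{j\le J}Q_{\nu_j}(y_j)\prod_{j>J}y_j^{\nu_j}.$$
The coefficient $v_{\boldsymbol\nu}\in\mathcal X$ of $u$ is obtained by applying, in the variable $y_j$, the functional
$$f\mapsto\frac{2\nu_j+1}2\int_{-1}^1fQ_{\nu_j}\quad(j\le J),\qquad f\mapsto\frac{f^{(\nu_j)}(0)}{\nu_j!}\quad(j>J). \tag{7}$$
In the notation of [14], $v_{\boldsymbol\nu}=\|L_{\boldsymbol\nu_E}\|_{L^\infty}c_{\boldsymbol\nu}$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $u$ be $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic. Suppose that all $v_{\boldsymbol\nu}$ lie in $\mathcal X^s$ and that $(\|v_{\boldsymbol\nu}\|_{\mathcal X^s})\in\ell^{p^s}(\mathcal F)$ for some $p^s\in(p,1)$. For $\tau\in(0,1)$, set*
$$r=\gamma\min\Big\{1,\frac{1/p-1}{\gamma+1/p-1/p^s}\Big\},\qquad n=|\Lambda_\tau|,\qquad N=\big\lceil n^{(1/p-1)/r}\big\rceil\ge n.$$
*Then there is a network $\tilde u_\tau$ with inputs $\boldsymbol x\in\mathrm D$ and $(y_j)_{j\in S_{\Lambda_\tau}}$ such that*
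$$\operatorname{size}(\tilde u_\tau)\le C\big(N+n\log(N+1)\big),\qquad\operatorname{depth}(\tilde u_\tau)\le C\log(N+1),$$
$$\sup_{\boldsymbol y\in U}\|u(\boldsymbol y)-\tilde u_\tau(\cdot,\boldsymbol y)\|_{\mathcal X}\le CN^{-r}.$$
*In particular, [14, Theorem 5.2] holds.*

See Appendix A.2 for the proof.

## 5 Conclusions and further directions

The expression rate of [14] follows from the single estimate (1), which in turn follows from Bernstein's inequality and geometric series. The exponent $p$ in (1) determines the rate, and the weight $\lambda^{|\boldsymbol\nu|}$ pays for the emulation of the polynomials.

The posterior densities of [14, Corollary 6.1] are $(\boldsymbol b,\varepsilon,\mathbb R)$-holomorphic, so the smaller size and depth bounds apply to them as well. We make no claim that these bounds are optimal. In Theorem 3.3, the only source of growing depth is the binary tree in Lemma 3.2, which is therefore the place to look for a further reduction.

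## A Proofs

### A.1 Proof of Theorem 3.3

By Lemma 2.2, it suffices to approximate $u_d=\sum_{\boldsymbol\nu\in\mathbb N_0^d}c_{\boldsymbol\nu}T_{\boldsymbol\nu}$ to accuracy $Cn^{1-1/p}$. Since $u_0$ is constant, we may assume $d\ge1$. Take $\lambda$ and $K$ from Proposition 2.4, and fix an integer $L\ge1/p$ with $8^{1/L}<\lambda$.

**Step 1.** We define the approximation. Let $t=n^{-1/p}$ and $\Lambda=\{\boldsymbol\nu:|c_{\boldsymbol\nu}|\ge t\}$. On $\Lambda$ we have $n|c_{\boldsymbol\nu}|^p\ge1$, so (1) gives $\sum_{\boldsymbol\nu\in\Lambda}\lambda^{|\boldsymbol\nu|}\le Kn$. In particular,
$$|\Lambda|\le Kn,\qquad|\boldsymbol\nu|\le C\log(n+2)\quad\text{for }\boldsymbol\nu\in\Lambda. \tag{8}$$
For $\boldsymbol0\ne\boldsymbol\nu\in\Lambda$, let $\tilde T_{\boldsymbol\nu}$ be the network of Lemma 3.2 with parameters $L$ and
$$B_{\boldsymbol\nu}=\Big\lceil\big(8^{|\boldsymbol\nu|}|c_{\boldsymbol\nu}|/t\big)^{1/(2L)}\Big\rceil\ge2.$$
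Let $\tilde T_{\boldsymbol0}=1$, and put $\tilde u=\sum_{\boldsymbol\nu\in\Lambda}c_{\boldsymbol\nu}\tilde T_{\boldsymbol\nu}$.

**Step 2.** We bound the error. For $\boldsymbol\nu\in\Lambda$, the choice of $B_{\boldsymbol\nu}$ gives $\|T_{\boldsymbol\nu}-\tilde T_{\boldsymbol\nu}\|_\infty\le t/|c_{\boldsymbol\nu}|\le1$. A retained term thus contributes an error of at most $t$, and a discarded term at most $|c_{\boldsymbol\nu}|<t$. Hence
$$\|u_d-\tilde u\|_\infty\le\sum_{\boldsymbol\nu}\min\{t,|c_{\boldsymbol\nu}|\}\le t^{1-p}\sum_{\boldsymbol\nu}|c_{\boldsymbol\nu}|^p\le Kn^{1-1/p}.$$

**Step 3.** We bound the cost of the terms. Since $|c_{\boldsymbol\nu}|/t\ge1$ on $\Lambda$ and $1/L\le p$, we have $B_{\boldsymbol\nu}^2\le4\cdot8^{|\boldsymbol\nu|/L}\,n|c_{\boldsymbol\nu}|^p$. Lemma 3.2, the inequality $8^{1/L}<\lambda$ and (1) give
$$\sum_{\boldsymbol\nu\in\Lambda}\operatorname{size}(\tilde T_{\boldsymbol\nu})\le1+Cn\sum_{\boldsymbol\nu}|\boldsymbol\nu|\,8^{|\boldsymbol\nu|/L}|c_{\boldsymbol\nu}|^p\le Cn.$$
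By (8), each $\tilde T_{\boldsymbol\nu}$ has depth at most $C\log\log(n+2)$.

**Step 4.** We assemble the network. Terms of equal degree have equal depth, so we add these first. By (8), this leaves at most $C\log(n+2)$ networks with scalar output. Pad them to their maximal depth and add them. The result realizes $\tilde u$, has depth at most $C\log\log(n+2)$, and has size at most
$$Cn+C\log(n+2)\log\log(n+2)\le Cn.\qquad\square$$

### A.2 Proof of Theorem 4.2

Write $S_{\Lambda_\tau}=\{1,\dots,d\}$. We have $N\ge n$ because $r\le1/p-1$, and $n^{1-1/p}\le2^rN^{-r}$. By Lemma 2.2 and (6), it suffices to approximate $u_d$ to accuracy $Cn^{1-1/p}$. We may assume $d\ge J$; otherwise, approximate $u_J$ and set the surplus inputs to zero.

**Step 1.** We prove (1) for the coefficients $v_{\boldsymbol\nu}$. By the condition on $J$, we can choose new constants $\kappa>1$ and $\eta>0$ with
$$(\kappa-1)\sum_{j\le J}b_j+2\kappa\sum_{j>J}b_j+2\kappa\eta\le\varepsilon.$$
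Given $\boldsymbol\nu$, let $\theta_j$ denote the radii (3) formed with these constants. Then the sequence $\rho_j=\theta_j$ for $j\le J$ and $\rho_j=1+2\theta_j$ for $j>J$ is admissible.

Consider the functionals (7) on holomorphic functions bounded by $1$ on $\mathcal E_{\rho_j}$.

- For $j>J$, this ellipse contains the closed disc of radius $\theta_j$ about $0$. Cauchy's estimate bounds the functional by $\theta_j^{-\nu_j}$.
- For $j\le J$, the functional annihilates $T_k$ for $k<\nu_j$. By (2), it is bounded by $(2\nu_j+1)\sum_{k\ge\nu_j}2\theta_j^{-k}\le C(1+\nu_j)\theta_j^{-\nu_j}$.

Applying these bounds one variable at a time gives
$$\|v_{\boldsymbol\nu}\|_{\mathcal X}\le C(1+|\boldsymbol\nu|)^J\kappa^{-|\boldsymbol\nu|}\omega_{\boldsymbol\nu}.$$
By Lemma 2.3, $\sum_{\boldsymbol\nu\in\mathcal F}\lambda^{|\boldsymbol\nu|}\|v_{\boldsymbol\nu}\|_{\mathcal X}^p<\infty$ for $\lambda=\kappa^{p/2}$.

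In particular, $\sum_{\boldsymbol\nu\in\mathbb N_0^d}v_{\boldsymbol\nu}P_{\boldsymbol\nu}$ converges absolutely and uniformly. By Taylor expansion in $y_{J+1},\dots,y_d$ on the polydisc of radius $\kappa$, this sum and $u_d$ have the same Legendre coefficients in $y_1,\dots,y_J$. Both are continuous, so they coincide.

**Step 2.** We emulate the polynomials. The roots of $Q_k$ lie in $[-1,1]$ and its leading coefficient is $2^{-k}\binom{2k}k\le2^k$. Hence $P_{\boldsymbol\nu}$ is split of degree $|\boldsymbol\nu|$, and $\|P_{\boldsymbol\nu}\|_\infty=1$.

Steps 1–3 of Appendix A.1 use only these two properties and (1). With $P_{\boldsymbol\nu}$ and $\|v_{\boldsymbol\nu}\|_{\mathcal X}$ in place of $T_{\boldsymbol\nu}$ and $|c_{\boldsymbol\nu}|$, they give a set $\Lambda\subset\mathbb N_0^d$ with $|\Lambda|\le Cn$ and networks $\tilde P_{\boldsymbol\nu}$ such that
$$\|\tilde P_{\boldsymbol\nu}\|_\infty\le2,\qquad\sup_{\boldsymbol y\in U}\Big\|u_d(\boldsymbol y)-\sum_{\boldsymbol\nu\in\Lambda}v_{\boldsymbol\nu}\tilde P_{\boldsymbol\nu}(\boldsymbol y)\Big\|_{\mathcal X}\le Cn^{1-1/p}. \tag{9}$$
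These networks have total size at most $Cn$ and depth at most $C\log\log(n+2)$. If $\Lambda$ is empty, the zero network suffices, so assume that it is not.

**Step 3.** We emulate the coefficients, using the standard multilevel allocation (cf. [4] and [15, Lemma 4.7]). For $\boldsymbol\nu\in\Lambda$, put
$$w_{\boldsymbol\nu}=\|v_{\boldsymbol\nu}\|_{\mathcal X^s}^{1/(1+\gamma)},\qquad W=\sum_{\boldsymbol\nu\in\Lambda}w_{\boldsymbol\nu},\qquad m_{\boldsymbol\nu}=\lceil Nw_{\boldsymbol\nu}/W\rceil,\qquad\Phi_{\boldsymbol\nu}=\Phi^{v_{\boldsymbol\nu}}_{m_{\boldsymbol\nu}}.$$
Then $\sum_\Lambda m_{\boldsymbol\nu}\le N+|\Lambda|\le CN$.

Let $\chi=\max\{0,1+\gamma-1/p^s\}$. Comparing the $\ell^{1/(1+\gamma)}$ and $\ell^{p^s}$ quasinorms on $\Lambda$ gives $W^{1+\gamma}\le Cn^\chi$. The definition of $r$ gives $\gamma(1/p-1)/r=1/p-1+\chi$. Therefore
$$\sum_{\boldsymbol\nu\in\Lambda}\|v_{\boldsymbol\nu}-\Phi_{\boldsymbol\nu}\|_{\mathcal X}\le CN^{-\gamma}W^{1+\gamma}\le Cn^{1-1/p}. \tag{10}$$
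Since $\sum_{\mathcal F}\|v_{\boldsymbol\nu}\|_{\mathcal X}<\infty$, it follows that $\sum_\Lambda\|\Phi_{\boldsymbol\nu}\|_{\mathcal X}\le C$.

**Step 4.** We multiply and sum. As $\mathrm D$ is bounded, there is $R>0$ with $|\Phi_{\boldsymbol\nu}|\le R$ on $\mathrm D$ for all $\boldsymbol\nu\in\Lambda$. Take $\tilde\times$ from Lemma 3.1 with $B=2$ and depth parameter $L'=\lceil p^{-1}\log_2(n+1)\rceil$, and set
$$\tilde u_\tau(\boldsymbol x,\boldsymbol y)=\sum_{\boldsymbol\nu\in\Lambda}2R\;\tilde\times\Big(\frac{\Phi_{\boldsymbol\nu}(\boldsymbol x)}R,\frac{\tilde P_{\boldsymbol\nu}(\boldsymbol y)}2\Big).$$
Fix $a'\in[-1,1]$. By (4), the function $E(a)=\tilde\times(a,a')-aa'$ vanishes at $0$ and is $2^{-L'}$-Lipschitz on $[-1,1]$. Comparing values and first derivatives almost everywhere gives
$$\|2R\,E(\Phi_{\boldsymbol\nu}/R)\|_{\mathcal X}\le2^{1-L'}\|\Phi_{\boldsymbol\nu}\|_{\mathcal X},$$
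independently of $R$. The multiplications thus contribute a total error of at most $Cn^{-1/p}$. Together with (9) and (10), this proves the error bound.

Finally, pad all $\Phi_{\boldsymbol\nu}$ and $\tilde P_{\boldsymbol\nu}$ to a common depth of at most $C\log(N+1)$. Their total size is then at most $C(N+n\log(N+1))$. Each of the $|\Lambda|\le Cn$ multiplication networks has size and depth at most $C\log(n+1)$. Composing and adding gives the stated size and depth. □
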